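# Approximating Parametric Matroid Interdiction with Arbitrarily Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-parametric matroid $\ell$-interdiction, the weights of a matroid depend linearly on $p$ parameters. For each parameter vector, we seek $\ell$ elements whose removal makes a minimum weight basis as heavy as possible. The known approximation framework splits the parameter polytope into cells on which the order of the weights is constant, and its bound for each cell is exponential in $p$. We ask what can be achieved on a cell when $p$ is part of the input, and find a sharp threshold at $1/2$. Any $\beta$-approximation algorithm for the non-parametric problem yields a $(1-\varepsilon)\beta/2$-approximation on a cell in polynomial time. The number of strategies returned depends neither on $p$ nor on the size $m$ of the ground set. For every fixed factor between $1/2$ and $1$, the worst-case number of strategies is $m^{\Theta(\log \ell)}$, already for planar graphs. Partition matroids avoid the threshold and admit a PTAS, but no FPTAS.

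## 1. Introduction

Matroid interdiction measures how much a minimum weight basis can suffer from the loss of a few elements. An interdictor deletes $\ell$ elements, a follower picks a cheapest basis among the rest, and the interdictor wants this basis to be expensive.

For graphic matroids, the problem is NP-hard and has a logarithmic approximation (Frederickson and Solis-Oba, 1999). The guarantee was raised to $1/14$ by Zenklusen (2015), to $1/4$ by Linhares and Swamy (2017), and to $1/2-\varepsilon$ by Luo et al. (2026). For partition matroids, the problem is solvable in polynomial time (Weninger and Fukasawa, 2024).

Hausbrandt, Nemesch and Ruzika (2025) let the weights depend on a vector from a polytope $\Lambda\subseteq\mathbb R^p$. They ask for a set of strategies that contains a good one for every parameter vector, and they lift any $\beta$-approximation for fixed weights to a $(1-\varepsilon)\beta$-approximation on $\Lambda$. Their method cuts $\Lambda$ into cells on which the weights have a constant order. It then treats each cell as an ordinary parametric maximization problem, using $\mathcal O((\rho/\varepsilon)^{p+1})$ strategies for numbers of encoding length $\rho$.

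Like the general methods of Helfrich et al. (2022) and Nemesch et al. (2026), this approach needs $p$ to be fixed. For general parametric problems the restriction is necessary, since approximation sets can otherwise be exponentially large (Nemesch et al., 2026).

In the interdiction framework, however, $p$ appears in the exponent twice: in the number of cells and in the effort per cell. The first occurrence is harmless for many instances. Suppose that every link $e$ of a network has a known length $t_e$ and costs $\sum_i\lambda_i f_i(t_e)$, an unknown non-negative mixture of $p$ non-decreasing tariffs. Then there is only one cell, however large $p$ is. This leads to our question:

> How well can a single cell be approximated if the number of parameters is unrestricted?

We prove the following.

(a) A $(1-\varepsilon)\beta/2$-approximation with $(\ell/\varepsilon)^{\mathcal O(1/\varepsilon)}$ strategies per cell can be computed in time polynomial in the input length and the number of cells (Theorem 3.2).

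(b) The guarantee $(1-\varepsilon)\beta$ is attainable with $m^{\mathcal O(\varepsilon^{-1}\log(\ell/\varepsilon))}$ strategies per cell. Every fixed guarantee above $1/2$ requires $m^{\Omega(\log\ell)}$ strategies on some planar graphs, regardless of running time. The factor $\beta/2$ is also optimal for polynomial-time algorithms that return only answers of the given $\beta$-approximation algorithm (Theorems 3.2 and 5.1).

(c) For partition matroids, a cell admits a PTAS but no FPTAS (Theorem 6.1 and Remark 6.3).

The main obstacle in (a) is that the weight vectors with a given order have quasi-polynomially many essentially different shapes. Each shape is a staircase with logarithmically many steps, and every step can lie at any of $m$ positions. We enumerate only how many basis elements lie beyond each step, and we learn the positions by multiplicative weights. This works for every maximization problem over a set system in which the order of the weights is known.

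Several ingredients come from other areas. Describing a solution by its tail counts is standard in ordinal optimization, cf. Klamroth et al. (2023). Our count of rounded monotone sequences follows Chakrabarty and Swamy (2019). Gupta et al. (2023) use that count to build small solution portfolios for ordered norms, where the element costs are fixed and the norm varies. Multiplicative weights have been combined with approximation oracles before, for example by Kawase and Sumita (2019).

The constant $1/2$ arises from the symmetry argument behind maximal lotteries (Fishburn, 1984). The closest existence results concern small $(1/2-\varepsilon)$-dominating sets in elections (Bourneuf et al., 2025; Charikar et al., 2025). They work with the voters' rankings of all candidates, whereas our exponentially many candidates are accessible only through an approximation algorithm. To our knowledge, results (a)–(c) are new.

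Section 2 fixes the notation. Section 3 reduces the problem to ordered maximization, which is solved in Section 4. Section 5 contains the lower bound, and Section 6 treats partition and graphic matroids.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $w(X)=\sum_{j\in X}w_j$.

**Interdiction.** Let $\mathcal M$ be a matroid with ground set $E$ of size $m$, rank function $\operatorname{rk}$ and rank $k$. A *strategy* is a set $F\subseteq E$ with $|F|=\ell$. For $w\in\mathbb R^E$, let $y_F(w)$ be the minimum weight of a basis that avoids $F$, and let $y(w)$ be the maximum of $y_F(w)$ over all strategies. Enlarging $F$ cannot decrease $y_F(w)$, so sets with fewer than $\ell$ elements can be padded arbitrarily.

**Definition 2.1.** A set $S$ of strategies is an *$\alpha$-approximation* for a set of weight vectors if $\max_{F\in S}y_F(w)\ge\alpha\, y(w)$ for each of these vectors $w$.

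**Problem 2.2.** Given $\mathcal M$, $\ell$, a polytope $\Lambda\subseteq\mathbb R^p$ described by rational inequalities, and rational affine functions $w(e,\lambda)$ for $e\in E$, compute an $\alpha$-approximation for $\{w(\cdot,\lambda):\lambda\in\Lambda\}$. The number $p$ is part of the input.

**Assumption 2.3.**

(a) Independence can be tested in polynomial time, and $\operatorname{rk}(E\setminus F)=k$ for every strategy $F$.

(b) The polytope $\Lambda$ is full-dimensional, and all weights are non-negative on $\Lambda$. Their coefficients may have any sign.

(c) For a rational constant $0<\beta\le1$, an oracle $\mathsf{ORC}_\beta$ maps every rational $w\ge0$ in polynomial time to a strategy $F$ with $y_F(w)\ge\beta y(w)$.

Unlike Hausbrandt et al. (2025), we also call the oracle on vectors that are not of the form $w(\cdot,\lambda)$. Any approximation algorithm for the non-parametric problem permits this.

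**Cells.** The hyperplanes $\{\lambda:w(e,\lambda)=w(f,\lambda)\}$, taken over pairs of distinct weight functions, cut $\Lambda$ into closed full-dimensional *cells*. We denote their number by $N$. For each cell, we can identify $E$ with $[m]$ so that all weight vectors of the cell lie in the *order cone*
$$W_m=\{w\in\mathbb R^m:0\le w_1\le\dots\le w_m\}.$$

**Remark 2.4.** For $w(j,\lambda)=\lambda_1+\dots+\lambda_j$ and $\Lambda=[0,1]^m$, there is one cell, and its weight vectors generate all of $W_m$. Approximating an arbitrary cell with unrestricted $p$ is therefore the same task as approximating $W_m$.

Some dependence on the number of cells is unavoidable. Let $\mathcal M$ be uniform of rank one, with $w(j,\lambda)=\lambda_j$ on $[0,1]^m$. At the indicator vector of $E\setminus F$, only the strategy $F$ has positive value. Hence every approximation contains all $\binom m\ell$ strategies.

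**Ordered maximization.** The *step vector* $s^j\in W_n$ is the indicator vector of $\{j,\dots,n\}$. With $w_0=0$, every $w\in W_n$ is the non-negative combination $\sum_j(w_j-w_{j-1})s^j$. The *tail count* $d_X(j)=s^j(X)$ of a set $X\subseteq[n]$ is non-increasing in $j$.

**Definition 2.5.** An *ordered problem* is a non-empty family $\mathcal X$ of subsets of $[n]$, each of size at most $r$. We write $\operatorname{opt}(w)=\max_{X\in\mathcal X}w(X)$. The family is accessed by an oracle that maps each rational $w\in W_n$ to some $X\in\mathcal X$ with $w(X)\ge\beta\operatorname{opt}(w)$. A subfamily is an *$\alpha$-approximation* if, for each $w\in W_n$, it contains a set of weight at least $\alpha\operatorname{opt}(w)$.

## 3. The approximation framework

We first show that a cell is an ordered problem with small sets. Let $B^F$ be the basis that the greedy algorithm finds when it scans $[m]\setminus F$ in increasing order. Then $y_F(w)=w(B^F)$ for all $w\in W_m$, so $y_F$ is linear on $W_m$. This is the linearity used by Hausbrandt et al. (2025). We abbreviate $d_{B^F}$ by $d_F$.

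**Lemma 3.1.** Let $0<\varepsilon<1$, and let $J$ be the least index with $d_\emptyset(J)\le\ell/\varepsilon$. The sets $X_F=B^F\cap\{J,\dots,m\}$ form an ordered problem with $r=\lceil2\ell/\varepsilon\rceil$, and $\mathsf{ORC}_\beta$ provides its oracle. If $\{X_F:F\in S\}$ is an $\alpha$-approximation with $\alpha\le1-\varepsilon$, then $S$ is an $\alpha$-approximation for $W_m$.

*Proof.* The index $J$ exists because $d_\emptyset(m)\le1$. The greedy algorithm gives $d_F(j)=k-\operatorname{rk}([j-1]\setminus F)$, and hence
$$d_\emptyset(j)\le d_F(j)\le d_\emptyset(j)+\ell .$$
In particular, $|X_F|\le r$. A monotone non-negative vector on $\{J,\dots,m\}$, extended by zeros, lies in $W_m$ and satisfies $y_F(w)=w(X_F)$. This gives the oracle.

Split $w\in W_m$ as $w'+w''$, where $w'$ collects the step vectors $s^j$ with $j<J$. For these indices, $\ell<\varepsilon d_\emptyset(j)$. Every strategy $F$ therefore satisfies
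$$y_F(w')\ge y_\emptyset(w')\ge y(w')/(1+\varepsilon)\ge\alpha y(w').$$
Some $F\in S$ also satisfies $y_F(w'')\ge\alpha y(w'')$. The claim follows from $y_F(w)=y_F(w')+y_F(w'')$ and $y(w)\le y(w')+y(w'')$. ∎

**Algorithm 1** (framework).

1. Enumerate the cells and the order of the weights on each.
2. For each cell, approximate the ordered problem of Lemma 3.1.
3. Return all strategies obtained in this way.

**Theorem 3.2.** Let $0<\varepsilon\le1/2$. For Problem 2.2, Algorithm 1 can compute either of the following:

(a) a $(1-\varepsilon)\beta/2$-approximation with $N(\ell/\varepsilon)^{\mathcal O(1/\varepsilon)}$ strategies, using $N(\ell/\varepsilon)^{\mathcal O(1/\varepsilon)}\log m$ oracle calls;

(b) a $(1-\varepsilon)\beta$-approximation, using $Nm^{\mathcal O(\varepsilon^{-1}\log(\ell/\varepsilon))}$ oracle calls and at most as many strategies.

The running time is polynomial in the input length and the stated number of calls. No hidden constant depends on $p$.

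*Proof.* Insert the at most $\binom m2$ hyperplanes one at a time, and decide by linear programming which of the current cells each of them splits. There are never more than $N$ cells, so Step 1 takes $N$ times polynomial time. The rest follows from Lemma 3.1 together with Theorems 4.3 and 4.4 below. ∎

## 4. Approximation of a single cell

Fix an ordered problem and $0<\varepsilon\le1/2$, and put $\delta=1/\lceil4/\varepsilon\rceil$. Let $L$ be the least integer with $(1-\delta)^L\le\delta/r$. For $0\le h\le L$, define
$$v_h=(1-\delta)^h,\qquad g_h=v_h-v_{h+1},\qquad\text{where } v_{L+1}=0 .$$
The $g_h$ sum to one.

A *profile* is a sequence $H=(H_0,\dots,H_L)$ with $1\le H_0\le\dots\le H_L\le r$ whose entries are powers of $1/(1-\delta)$. Its *value* is $V(H)=\sum_hg_hH_h\ge1$. Each entry takes one of at most $L+1$ values, so there are at most $2^{2L+1}=(r/\varepsilon)^{\mathcal O(1/\varepsilon)}$ profiles.

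**Lemma 4.1.** Let $w\in W_n$ with $\operatorname{opt}(w)>0$, and let $X^*$ be optimal for $w$. There are $\sigma>0$, a profile $H$ and positions $j_0,\dots,j_L\in[n]$ such that $\tilde w=\sum_hg_hs^{j_h}$ satisfies
$$\sigma\tilde w\le w,\qquad d_{X^*}(j_h)\ge H_h\ \text{ for all } h,\qquad \sigma V(H)\ge(1-\delta)^3\operatorname{opt}(w).$$

*Proof.* Let $\sigma$ be the largest weight in $X^*$, and let $j_h$ be the least $j$ with $w_j\ge\sigma v_h$. Then $\tilde w_j$ is the largest of $v_0,\dots,v_{L+1}$ that does not exceed $w_j/\sigma$. Hence $\sigma\tilde w\le w$.

Each $j\in X^*$ has $w_j<\sigma\delta/r$ or $\sigma\tilde w_j\ge(1-\delta)w_j$. Since $|X^*|\le r$ and $\sigma\le\operatorname{opt}(w)$, we get $\sigma\tilde w(X^*)\ge(1-\delta)^2\operatorname{opt}(w)$.

The numbers $d_{X^*}(j_h)$ lie in $[1,r]$ and are non-decreasing in $h$. Rounding them down to powers of $1/(1-\delta)$ gives a profile $H$ with $V(H)\ge(1-\delta)\tilde w(X^*)$. ∎

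We can afford to enumerate the profiles, but not the positions. For each $h$, the algorithm therefore maintains a distribution on $[n]$ as a substitute for $j_h$. A position is penalized if the oracle's answers already have many elements beyond it. A second penalty keeps the distribution from drifting too far towards $n$.

Put $\eta=1/\lceil14r/(\beta\delta)\rceil$ and $T=\eta^{-2}\lceil\log_2(2n)\rceil$.

**Algorithm 2** (single cell). For every profile $H$, do the following.

1. Set $\omega_h(j)=1$ for all $0\le h\le L$ and $j\in[n]$.
2. For $t=1,\dots,T$:
   - Normalize $\omega_h$ to a distribution $q_h^t$, and let $Q_h^t(j)=\sum_{i\le j}q_h^t(i)$.
   - Call the oracle on $w^t=\sum_hg_hQ_h^t\in W_n$, and let $X_t$ be its answer.
   - For all $h$ and $j$, compute the loss
   $$c_h^t(j)=\frac{d_{X_t}(j)+\beta H_hQ_h^t(j)}{2r}\in[0,1].$$
   Round it down to a multiple $\hat c$ of $\eta$, and multiply $\omega_h(j)$ by $1-\eta\hat c$.
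3. Let $\bar d=\frac1T\sum_td_{X_t}$. For each positive multiple $z\le\bar d(1)$ of $r\eta$, mark the largest $j$ with $\bar d(j)\ge z$.
4. Compute a basic solution $\mu\ge0$ of the equations $\sum_t\mu_t=1$ and $\sum_t\mu_td_{X_t}(j)=\bar d(j)$, where $j$ ranges over the marked positions. Output the sets $X_t$ with $\mu_t>0$.

We use the following standard bound (Arora et al., 2012, Theorem 2.1). Let $\eta\le1/2$, and let $\hat c^1,\dots,\hat c^T\in[0,1]^n$ be arbitrary loss vectors. Then the distributions $q^t$ produced by the above update satisfy, for every $j$,
$$\sum_t\langle q^t,\hat c^t\rangle\le\sum_t\hat c^t(j)+\eta T+\frac{\ln n}{\eta}.$$
By our choice of $T$, and allowing for the rounding, we obtain for all $h$ and $j$
$$\frac1T\sum_t\langle q_h^t,c_h^t\rangle\le\frac1T\sum_tc_h^t(j)+3\eta. \tag{1}$$

**Lemma 4.2.** Let $X^*$, $H$, $j_h$ and $\tilde w$ be as in Lemma 4.1. In the run of Algorithm 2 for $H$,
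$$\frac1T\sum_t\tilde w(X_t)\ge\frac\beta2V(H)-6r\eta .$$

*Proof.* Since $Q_h^t=\sum_iq_h^t(i)s^i$, every set $X$ satisfies
$$w^t(X)=\sum_hg_h\langle q_h^t,d_X\rangle. \tag{2}$$
If $\tau$ and $\tau'$ are independent samples from $q_h^t$, then by symmetry
$$\langle q_h^t,Q_h^t\rangle=\Pr[\tau'\le\tau]\ge\tfrac12. \tag{3}$$
Apply (1) with $j=j_h$, multiply by $2rg_h$, and sum over $h$. With (2) and (3), this gives
$$\frac1T\sum_tw^t(X_t)+\frac\beta2V(H)\le\frac1T\sum_t\tilde w(X_t)+\frac\beta T\sum_t\sum_hg_hH_hQ_h^t(j_h)+6r\eta. \tag{4}$$

For $i\le j_h$, we have $d_{X^*}(i)\ge d_{X^*}(j_h)\ge H_h$. The guarantee of the oracle and (2) therefore yield
$$w^t(X_t)\ge\beta w^t(X^*)\ge\beta\sum_hg_hH_hQ_h^t(j_h).$$
So the first term on the left of (4) is at least the second term on the right, and both can be dropped. ∎

**Theorem 4.3.** Algorithm 2 computes a $(1-\varepsilon)\beta/2$-approximation of size $(r/\varepsilon)^{\mathcal O(1/\varepsilon)}$. It makes $(r/\varepsilon)^{\mathcal O(1/\varepsilon)}\log(2n)$ oracle calls and runs in time polynomial in $n$ and this number.

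*Proof.* The system in Step 4 is feasible, with $\mu_t=1/T$, and has at most $1+1/\eta$ equations. Hence at most $1+1/\eta$ sets are output per profile. Each $\omega_h(j)$ is a product of at most $T$ rationals with denominator $\eta^{-2}$, so all encoding lengths are polynomial. This proves the bounds on size and time.

Now fix $w\in W_n$ with $\operatorname{opt}(w)>0$, and consider the profile from Lemma 4.1. We claim that
$$\sum_t\mu_td_{X_t}(j)\ge\bar d(j)-r\eta\qquad\text{for all } j.$$
Let $z$ be the largest multiple of $r\eta$ with $z\le\bar d(j)$. If $z=0$, the claim is trivial. Otherwise, the position $j'$ marked for $z$ satisfies $j'\ge j$. The left-hand side is then at least $\sum_t\mu_td_{X_t}(j')=\bar d(j')\ge z$, which proves the claim.

The vector $\tilde w$ is a convex combination of step vectors. The claim and Lemma 4.2 thus give
$$\sum_t\mu_t\tilde w(X_t)\ge\frac\beta2V(H)-7r\eta\ge(1-\delta)\frac\beta2V(H).$$
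Consequently, some output set $X$ satisfies
$$w(X)\ge\sigma\tilde w(X)\ge(1-\delta)^4\frac\beta2\operatorname{opt}(w)\ge(1-\varepsilon)\frac\beta2\operatorname{opt}(w).\qquad∎$$

Enumerating the positions avoids the factor $1/2$, at quasi-polynomial cost.

**Theorem 4.4.** A $(1-\varepsilon)\beta$-approximation can be computed with $n^{L+1}=n^{\mathcal O(\varepsilon^{-1}\log(r/\varepsilon))}$ oracle calls.

*Proof.* Call the oracle on $\sum_hg_hs^{j_h}$ for all $(j_0,\dots,j_L)\in[n]^{L+1}$. For the positions from Lemma 4.1, the answer $X$ satisfies
$$w(X)\ge\sigma\tilde w(X)\ge\beta\sigma\tilde w(X^*)\ge\beta\sigma V(H)\ge(1-\delta)^3\beta\operatorname{opt}(w).\qquad∎$$

## 5. A matching lower bound

The hard instances have logarithmically many groups, each offering many options. An option has two equally valuable parts. In every scenario, one option per group keeps both parts, and all others essentially keep only one.

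**Theorem 5.1.** For every $0<\delta\le1/2$, there are $c>0$ and infinitely many $\ell$ with the following property. For each $n\ge\ell+2$, there is an instance of Problem 2.2 on a planar multigraph with $n\le m\le n^3$ edges. It has $p\le m$ parameters, non-negative coefficients and a single cell, and it satisfies:

(a) Every $(1/2+\delta)$-approximation contains at least $m^{c\log\ell}$ strategies.

(b) For every $0<\beta\le1$, there is a valid choice of answers for $\mathsf{ORC}_\beta$ such that every $(\beta/2+\delta)$-approximation consisting of these answers contains at least $m^{c\log\ell}$ strategies.

For $n=\ell+2$, both bounds are $m^{\Omega(\log m)}$.

*Proof.* Let $R=\lceil4/\delta\rceil$, let $G\ge R$ be an integer, and put $Z=R^{2G-1}$ and $\ell=GZ$.

*The graph.* There is one root vertex. A *link* is a bundle of $\ell+1$ parallel edges, so no strategy can destroy it. For $g\in[G]$, a *$g$-fan* consists of

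- $R$ new vertices, each joined to the root by $R^{2G-2g}$ parallel *spokes*;
- $R-1$ *rim links*, which form a path through these vertices;
- one *top link*, which joins the first of these vertices to the root.

For each $g\in[G]$ and $o\in[n]$, the *option* $(g,o)$ consists of $R^{2g-2}$ such $g$-fans. Every option has exactly $Z$ spokes and at most $Z$ links. The graph is planar, satisfies Assumption 2.3(a), and has $n\le m\le n\ell(\ell+2)\le n^3$ edges.

*The weights.* The parameters are $\lambda_{g,s}\ge0$ for $g\in[G]$ and $s\in[n]$, subject to $\sum_s\lambda_{g,s}\le1$ for every $g$. Spokes have weight zero. In option $(g,o)$, the rim edges and the top edges have the respective weights
$$a_{g,o}=R^{-2g}\Big(1+(R-1)\sum_{s\ge o}\lambda_{g,s}\Big),\qquad b_{g,o}=R^{1-2g}\Big(1+(R-1)\sum_{s\le o}\lambda_{g,s}\Big).$$
These lie in $[R^{-2g},R^{1-2g}]$ and $[R^{1-2g},R^{2-2g}]$, respectively. The $2G$ intervals have disjoint interiors, and within each interval the weights are monotone in $o$. Hence there is only one cell.

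A *scenario* $\sigma\in[n]^G$ is the point with $\lambda_{g,\sigma_g}=1$ for all $g$. In a scenario, each of the numbers $R^{2g-1}a_{g,o}$ and $R^{2g-2}b_{g,o}$ equals $1$ or $1/R$. Both equal $1$ exactly if $o=\sigma_g$.

*The values.* Call a vertex *exposed* if all its spokes are deleted. A fan of option $(g,o)$ with $i<R$ exposed vertices contributes $i\,a_{g,o}$ to a minimum spanning tree. A fully exposed fan contributes $(R-1)a_{g,o}+b_{g,o}$. Deleting all spokes of the options $(g,\sigma_g)$ shows that
$$y(\sigma)\ge(2-1/R)G. \tag{5}$$

Suppose that a strategy $F$ contains $\xi_{g,o}Z$ spokes of option $(g,o)$. Then $0\le\xi_{g,o}\le1$ and $\sum_{g,o}\xi_{g,o}\le G$. In this option, $F$ exposes at most $\xi_{g,o}R^{2g-1}$ vertices and fully exposes at most $\xi_{g,o}R^{2g-2}$ fans. Hence
$$y_F(\sigma)\le\Big(1+\frac1R\Big)\sum_{g,o}\xi_{g,o}+\sum_g\xi_{g,\sigma_g}. \tag{6}$$

*Counting.* Call $F$ *$\beta$-frugal* if $\sum_{g,o}\xi_{g,o}\le\beta G+1$. If such a strategy is $(\beta/2+\delta)$-approximate at $\sigma$, then (5) and (6) imply
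$$\sum_g\xi_{g,\sigma_g}\ge2\delta G-\frac{2G}R-2\ge\delta G. \tag{7}$$
Choose $\sigma$ uniformly at random. Since $n^\xi\le1+(n-1)\xi$ on $[0,1]$, we have
$$\mathbb E\Big[n^{\sum_g\xi_{g,\sigma_g}}\Big]\le\prod_g\Big(1+\sum_o\xi_{g,o}\Big)\le e^G .$$
By Markov's inequality, (7) holds with probability at most $e^Gn^{-\delta G}$. This is at most $n^{-\delta G/2}$, because $n\ge\ell\ge e^{2/\delta}$.

So a $(\beta/2+\delta)$-approximation made of $\beta$-frugal strategies has at least $n^{\delta G/2}\ge m^{\delta G/6}$ members. As $\ell\le R^{3G}$, this is at least $m^{c\log\ell}$ for $c=\delta/(18\log R)$. Every strategy is $1$-frugal, which proves (a).

*The oracle.* For (b), it remains to find a $\beta$-frugal, $\beta$-approximate strategy for every $w\ge0$. Let $F^*$ be optimal for $w$. The matroid is the direct sum of the fans, so $y_{F^*}(w)-y_\emptyset(w)$ is a sum of non-negative gains, one per fan.

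Sort the fans by decreasing gain per deleted spoke, beginning with those that lose no spoke. Keep the deletions in the shortest initial segment that attains a $\beta$-fraction of the total gain. The fans before the last one in this segment lose at most $\beta\ell$ spokes in total, and the last one loses at most $Z$. Padding with link edges gives the required strategy. ∎

For every fixed $\alpha\in(1/2,1)$, Theorem 3.2(b) with an exact oracle and Theorem 5.1(a) show that the worst-case size of a smallest $\alpha$-approximation for a cell is $m^{\Theta(\log\ell)}$, in the range of $m$ and $\ell$ covered by Theorem 5.1. For every fixed $\alpha<1/2$, this size is polynomial in $\ell$ alone.

## 6. Applications

**Partition matroids.** Here $E$ is partitioned into blocks $b$ with capacities $u_b\ge1$, and a basis contains $u_b$ elements of block $b$. For a set $D$ of blocks, we write $u(D)$ for its total capacity. An exact oracle is available, so Theorem 3.2 gives the guarantee $1/2-\varepsilon$. A separate argument goes beyond the threshold.

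**Theorem 6.1.** For partition matroids and $0<\varepsilon\le1/2$, a $(1-\varepsilon)$-approximation for $W_m$ can be computed in time $(m/\varepsilon)^{\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))}$. Problem 2.2 therefore has an approximation scheme that is polynomial in the input length and $N$.

Let $e_{b,1}<e_{b,2}<\cdots$ be the elements of block $b$. There are at least $u_b+\ell$ of them. For every $w\in W_m$, it is best to delete an initial segment of each block. A *plan* is thus a non-negative integer vector $x=(x_b)$ with *cost* $\sum_bx_b\le\ell$. It leaves the *window* $e_{b,x_b+1},\dots,e_{b,x_b+u_b}$ in the basis. Its *value* $w(x)$ is the total weight of all windows. For fixed $w$, dynamic programming over the blocks finds an optimal plan in polynomial time.

**Lemma 6.2.** Let $1/\delta\ge10$ be an integer and $\ell\ge1$. In time $(m/\delta)^{\mathcal O(\delta^{-1}\log(1/\delta))}$, one can compute a list of plans with the following property. Let $w\in W_m$ and $Y>0$ be such that $y(w)\le Y$ and all windows of some optimal plan have weight at most $\delta Y$. Then some listed plan has value at least $y(w)-39\delta Y$.

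*Proof.* Scale $w$ so that $Y=\ell/\delta$. In this proof, let $v_h=(1+\delta)^h$ and $L=\lfloor\log_{1+\delta}Y\rfloor$. Let $t_h$ be the first element of weight at least $v_h$, or $m+1$ if there is none.

We will define a set of *candidates* $t'\in[m+1]^L$ that does not depend on $w$. For each candidate, we list an optimal plan for the weights
$$w^{t'}_j=\max\big(\{0\}\cup\{v_h-1:h\in[L],\ t'_h\le j\}\big).$$
Suppose that $t'_h\ge t_h$ for all $h$, and put $w'=w^{t'}+\min\{w,1\}$. Then $w'\le w$, and $w'_j\ge v_h$ whenever $j\ge t'_h$. Under the weights $\min\{w,1\}$, the values of any two plans differ by at most $\ell=\delta Y$. It therefore suffices to find such a candidate and a plan $x'$ with
$$w'(x')\ge y(w)-38\delta Y. \tag{8}$$

*Step 1: flat windows.* Start from the given optimal plan. Group the blocks into bundles of value at most $2\delta Y$, all but one of value greater than $\delta Y$. There are at most $1/\delta$ bundles. Set $x_b=0$ throughout a bundle of maximum cost. This loses value at most $2\delta Y$ and leaves cost at most $(1-\delta)\ell$.

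While some window contains two weights that differ by more than $\delta^{-3}$, increase its $x_b$ by one. Each increase gains more than $\delta^{-3}$, and no plan has value above $\ell/\delta$. So as long as the cost is at most $\ell$, fewer than $\delta^2\ell$ increases have been made. The cost is then below $\ell$, and another increase is feasible.

We end with a plan $x$ of cost at most $(1-\delta/2)\ell$ and value at least $y(w)-2\delta Y$. Within each window of $x$, the weights differ by at most $\delta^{-3}$.

*Step 2: levels.* Let $h_0$ be the least integer with $v_{h_0}\ge2\delta^{-4}$, and let $\mu_b$ be the least weight in the window of $b$. For $h>h_0$, block $b$ has *level* $h$ if $v_h\le\mu_b<v_{h+1}$. Its window then has weight between $v_hu_b$ and $(1+\delta)^2v_hu_b$. If $n_h$ denotes the total capacity at level $h$, we have $\sum_hv_hn_h\le Y$.

All other blocks are *low*, and their windows contain only weights below $v_{h_0+2}$. We choose $t'_h=t_h$ for $h\le h_0$. Under $w'$, every low window then retains at least a $(1+\delta)^{-2}$-fraction of its weight.

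For $h_0<h\le L$, call a block *$h$-busy* if its window contains a weight of at least $\delta v_h$. All blocks of level at least $h$ are $h$-busy, and every $h$-busy block has $\mu_b\ge\delta v_h/2$. Let $K_h$ be the total capacity of the $h$-busy blocks, rounded up to a power of two unless it is zero. A geometric sum gives
$$\sum_{h>h_0}v_hK_h\le2\sum_bu_b\sum_{h:\,v_h\le2\mu_b/\delta}v_h\le\frac{8Y}{\delta^2}. \tag{9}$$
Let $C_h$ be the cost of $x$ at level $h$, rounded up to a positive multiple of $\ell/L$. Then $\sum_hC_h\le2\ell$. Since $(K_h)$ is non-increasing, there are only $2^{\mathcal O(L+\log m)}$ possible pairs of sequences $(K_h)$ and $(C_h)$.

*Step 3: candidates.* Fix $h>h_0$, and write $K=K_h$ and $C=C_h$. If $K=0$, the level is empty and we put $t'_h=m+1$. Otherwise, a *type* $\theta$ consists of a price and a size class:

- The *price* is $\pi_\theta=i\delta^2C/K$ for some $i\in[\delta^{-5}]$.
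- The *small* class contains the capacities up to $\delta^8K$. The other classes are consecutive intervals of ratio $1+\delta^3$ that cover $(\delta^8K,K]$.

The number of types is $\kappa=\delta^{-\mathcal O(1)}$. Let $A_\theta(t)$ be the set of blocks $b$ in the size class of $\theta$ for which $e_{b,z+1}\ge t$ holds for some integer $0\le z\le\min\{\pi_\theta u_b,\ell\}$. This set shrinks as $t$ grows.

For every type $\theta$ and every multiple $a\in[0,4K]$ of $\delta^3K/\kappa$, call the largest $t\in[m+1]$ with $u(A_\theta(t))\ge a$ a *landmark*, if it exists. There are $\delta^{-\mathcal O(1)}$ landmarks, including $m+1$, and they can be computed from $K$ and $C$ without knowing $w$.

Let $t'_h$ be the least landmark that is at least $t_h$. Considering the largest admissible $a\le u(A_\theta(t_h))$ shows that every type satisfies
$$u(A_\theta(t'_h))\ge4K\qquad\text{or}\qquad u\big(A_\theta(t_h)\setminus A_\theta(t'_h)\big)<\delta^3K/\kappa. \tag{10}$$

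The candidates are obtained by trying all positions for $h\le h_0$, all sequences $(K_h)$ and $(C_h)$, and all landmarks for $h>h_0$. Their number is
$$(m+1)^{h_0}\,2^{\mathcal O(L+\log m)}\,\delta^{-\mathcal O(L)}=(m/\delta)^{\mathcal O(\delta^{-1}\log(1/\delta))}.$$

*Step 4: the plan $x'$.* We process the levels from the highest to the lowest. At level $h$, discard the blocks with $x_b/u_b>C/(\delta^3K)$. Their total capacity is at most $\delta^3K$. Give each remaining block the type determined by its size class and the least price that is at least $x_b/u_b$. Let $D_\theta\subseteq A_\theta(t_h)$ be the set of these blocks of type $\theta$. We choose $D'_\theta\subseteq A_\theta(t'_h)$ as follows.

- If $u(A_\theta(t'_h))<4K$, let $D'_\theta=D_\theta\cap A_\theta(t'_h)$. By (10), this loses capacity at most $\delta^3K/\kappa$.
- Otherwise, $D'_\theta$ consists of *substitutes*. These are blocks of $A_\theta(t'_h)$ that are not $h$-busy and have not been used as substitutes before.
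  - If the class is not small, take $|D_\theta|$ substitutes. This loses capacity at most $\delta^3u(D_\theta)$.
  - If it is small, add substitutes until the next one would push the capacity above $u(D_\theta)$. This loses capacity at most $\delta^8K$.

In every case, $u(D'_\theta)\le(1+\delta^3)u(D_\theta)$. Hence the substitutes at levels $h$ and above have total capacity at most $2K$. The $h$-busy blocks have total capacity at most $K$, so another substitute is always available. Summing the four kinds of loss gives
$$\sum_\theta u(D'_\theta)\ge n_h-4\delta^3K_h. \tag{11}$$

For $b\in D'_\theta$, let $x'_b$ be a number $z$ that certifies $b\in A_\theta(t'_h)$. Its window then has $w'$-weight at least $v_hu_b$. Low blocks keep $x'_b=x_b$, and all remaining blocks get $x'_b=0$. A substitute may also be low or be retained at a lower level. In that case, its role as a substitute takes precedence.

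Rounding the prices adds at most $\delta^2C_h$ to the cost at level $h$. The cost of $x'$ is therefore at most
$$(1+\delta^3)\big((1-\delta/2)\ell+2\delta^2\ell\big)\le\ell .$$

A substitute $b$ at level $h$ is not $h$-busy, so its other role was worth at most $\delta v_hu_b$. The overridden roles are thus worth at most $2\delta\sum_hv_hn_h\le2\delta Y$ in total. With (9) and (11), we obtain
$$w'(x')\ge(1+\delta)^{-2}w(x)-4\delta^3\sum_hv_hK_h-2\delta Y\ge w(x)-36\delta Y .$$
Together with Step 1, this proves (8). ∎

*Proof of Theorem 6.1.* Put $\delta=1/\lceil39/\varepsilon\rceil$. Enumerate all sets of fewer than $1/\delta$ blocks, together with their numbers of deletions. For each choice, apply Lemma 6.2 to the other blocks and the remaining budget, and combine the results. If no block or no budget remains, the plan is already determined.

Let $w\in W_m$ with $Y=y(w)>0$. An optimal plan has fewer than $1/\delta$ windows of weight greater than $\delta Y$, and one of our choices fixes exactly these. The rest of the plan is optimal for the residual instance and meets the hypothesis of the lemma. Hence some computed plan has value at least $(1-39\delta)Y\ge(1-\varepsilon)Y$. ∎

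**Remark 6.3.** There is no FPTAS. Take $2\ell$ blocks with capacity one and $\ell+1$ elements each, numbered block by block. For a set $I$ of $\ell$ blocks, let the weights start at zero and rise by one after the first element of each block in $I$. The unique optimal strategy deletes these $\ell$ first elements. All values are integers not exceeding $3\ell^2$. For $\varepsilon<1/(3\ell^2)$, every $(1-\varepsilon)$-approximation for $W_m$ therefore contains at least $\binom{2\ell}{\ell}$ strategies.

**Graphic matroids.** For every fixed $\varepsilon>0$, Luo et al. (2026, Theorem 1.1) give a deterministic polynomial-time algorithm for minimum spanning tree interdiction that respects the budget and has guarantee $1/(2+\varepsilon)$. Using it as the oracle in Theorem 3.2 gives the following.

**Corollary 6.4.** Fix $\varepsilon>0$. With $p$ part of the input, multi-parametric minimum spanning tree $\ell$-interdiction has a $(1/4-\varepsilon)$-approximation that is computable in polynomial time per cell. It also has a $(1/2-\varepsilon)$-approximation that is computable in quasi-polynomial time per cell.

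The first guarantee is the one that Hausbrandt et al. (2025) obtained for fixed $p$. By Theorem 5.1, no oracle can raise it above $1/2$.

## 7. Conclusion

We determined how well a cell of a multi-parametric matroid interdiction problem can be approximated when the number of parameters is unrestricted. Below the factor $1/2$, the number of strategies needed is polynomial in the budget and independent of everything else. Above it, quasi-polynomially many strategies are necessary and sufficient. A non-parametric approximation algorithm can be lifted in polynomial time at essentially half its guarantee, and partition matroids admit an approximation scheme.

Two questions remain. We do not know whether polynomially many strategies achieve the factor $1/2$ exactly. For graphic matroids, the best guarantee attainable in polynomial time per cell lies between $1/4-\varepsilon$ and $1/2$. By Theorem 5.1(b), collecting the answers of an arbitrary $1/2$-approximate oracle cannot close this gap.
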